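# Optimal Mistake Bounds for Linear Classifiers in Product Space Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier on a product of Euclidean, spherical and hyperbolic spaces thresholds a weighted sum of signed distances to hyperplanes, one in each factor. Tabaghi et al. (2021) proved that a perceptron learns such classifiers with $O(1/\varepsilon^2)$ updates at margin $\varepsilon$, under a norm constraint that confines the hyperbolic part of the data to one point. We remove this constraint and determine the optimal dimension-free bound, including its leading constant. First, for every product we give a deterministic algorithm that makes at most $(1+\eta)\Lambda^2/\varepsilon^2+O(1)$ mistakes, where $\Lambda$ is an explicit function of the weights and data radii. It runs in polynomial time when $\eta>0$, the number of factors and the radii are fixed. Second, in high dimension every deterministic algorithm can be forced to make $\Lambda^2/\varepsilon^2-O(1)$ mistakes. Third, one kernel suffices for the order $1/\varepsilon^2$ when there is one hyperbolic factor, whereas with two such factors no kernel preserves the order of the margin. Finally, we raise the VC lower bound from $D+1$ to $\Omega(D\log D)$ for $D$-dimensional products of curved surfaces.

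## 1. Introduction

Products of constant-curvature spaces are used to represent data with both hierarchical and cyclic structure (Gu et al., 2019). Tabaghi, Pan, Chien, Peng and Milenković (2021) defined linear classifiers on these *product space forms*. They proved an $O(1/\varepsilon^2)$ convergence theorem for a kernel perceptron, and showed that the VC dimension is at least $D+1$, where $D$ is the dimension of the product.

Their convergence theorem assumes $\|w_{\mathbb H}\|_2\le 1/R$. Here $w_{\mathbb H}$ is the hyperbolic normal vector, and $R$ bounds the Euclidean norms of the hyperbolic components of the data. The assumption keeps the argument of $\operatorname{asinh}$ within the radius of convergence of its Taylor series. As those authors note, it conflicts with the normalization that defines the classifier. In fact, the two hold together only when every hyperbolic component is the origin (Section 2.2). With a single factor one can discard $\operatorname{asinh}$, which preserves signs. With several factors the distances are added, and the nonlinearity must be learned.

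We prove convergence with no restriction on the hyperplanes, for any number of factors. Suppose that factor $k$ has weight $\alpha_k$ and that its data lie in a ball of radius $\rho_k$. The optimal dimension-free mistake bound of a deterministic learner is then $(1+o(1))\Lambda^2/\varepsilon^2$ as $\varepsilon\to0$, where

$$\Lambda=\sum_{\text{Euclidean}}\alpha_k\rho_k+\sum_{\text{spherical}}\alpha_k\sin\min\{\rho_k,\tfrac\pi2\}+\sum_{\text{hyperbolic}}\alpha_k\sinh\rho_k .$$

The algorithm is a weighted committee of perceptron-like learners. Each member guesses a bounded number of coordinates of each normal vector, and expands the signed distances around the resulting estimate. The linear terms of the expansion account for $\Lambda$. The higher terms are learned by matrix updates at an arbitrarily small relative cost. We also study when a single kernel can replace the committee, and we prove a superlinear VC lower bound.

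Section 2 establishes the analytic properties of signed distances. Section 3 contains the results on VC dimension, mistake bounds and kernels. Longer proofs appear in the appendices. All results are theoretical.

## 2. Linear Classifiers in Space Forms

We rescale each curved space to curvature $\pm1$. This leaves the classifiers of Tabaghi et al. unchanged, because points and normal vectors scale inversely.

Fix an origin in a space form of dimension $d\ge2$. A point $x$ has polar coordinates $(r,\xi)$, where $r$ is its distance from the origin and $\xi\in\mathbb R^d$ is a unit vector. An oriented hyperplane is described by an offset $a$ and a unit vector $u\in\mathbb R^d$. With $q=\langle u,\xi\rangle$, the signed distance $s(x)$ is given in the table. The last column defines a constant $\lambda$ for the ball $r\le\rho$.

| Space | Point $x$ | Signed distance $s(x)$ | $\lambda$ |
|---|---|---|---|
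| $\mathbb E^d$ | $r\xi$ | $rq-a$ | $\rho$ |
| $\mathbb S^d$ | $(\cos r,\ \xi\sin r)$ | $\operatorname{asin}(q\cos a\sin r-\sin a\cos r)$ | $\sin\min\{\rho,\pi/2\}$ |
| $\mathbb H^d$ | $(\cosh r,\ \xi\sinh r)$ | $\operatorname{asinh}(q\cosh a\sinh r-\sinh a\cosh r)$ | $\sinh\rho$ |

On the sphere, $|a|\le\pi/2$ and $\rho\le\pi$, and $s=\operatorname{asin}\langle w,x\rangle$ with $w=(-\sin a,u\cos a)$. In hyperbolic space, $s=\operatorname{asinh}[w,x]$, where $w=(\sinh a,u\cosh a)$ and $[\cdot,\cdot]$ is the Lorentzian product.

**Proposition 1.** *Fix a type of space form, a radius $\rho>0$ and $\zeta\in(0,1)$. There are a symmetric interval $I\subseteq[-2,2]$, a constant $B\ge1$ and an explicit function $F(\theta,r,q)$ on $I\times[0,\rho]\times[-1,1]$, all independent of $d$, with the following properties.*

*(i) On the ball $r\le\rho$, every signed distance has the form*
$$s(x)=\mathrm{const}+F(\theta,r,\langle u,\xi\rangle)+\Delta(x)$$
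*for some $\theta\in I$. In the Euclidean and hyperbolic cases, $\Delta=0$. In the spherical case, $\Delta(x)=\zeta\langle\phi(w),\phi(x)\rangle$, where $\phi$ is a fixed map into the unit sphere of a Hilbert space, with an explicit kernel.*

*(ii) $\sqrt{1-q^2}\,|\partial_qF|\le\lambda$.*

*(iii) We have $|F|\le B$ and $|\partial_\theta F|\le B$. The coefficients $F_j=\partial_q^jF/j!$ satisfy $|F_j|\le B^j$ for $j\ge1$. If $q,q+h\in[-1,1]$ and $|h|<1/B$, then $F(\theta,r,q+h)=\sum_{j\ge0}F_j(\theta,r,q)h^j$.*

In Euclidean space, $F=rq$ has these properties. The next two subsections prove the other cases.

### 2.1 Spherical Spaces

Let $\kappa=\cos\zeta$, $\theta=a$ and $p=q\cos a\sin r-\sin a\cos r$. Set $F=\operatorname{asin}(\kappa p)$.

The function $\operatorname{asin}t-\operatorname{asin}(\kappa t)$ has nonnegative Taylor coefficients $a_j$, whose sum is $\pi/2-\operatorname{asin}\kappa=\zeta$. Hence (i) holds with $\phi(x)=\bigoplus_j\sqrt{a_j/\zeta}\,x^{\otimes j}$.

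The identity
$$1-p^2=(1-q^2)\cos^2a+(q\cos a\cos r+\sin a\sin r)^2$$
gives $\sqrt{1-q^2}\cos a\le\sqrt{1-\kappa^2p^2}$. Since $\partial_qF=\kappa\cos a\sin r/\sqrt{1-\kappa^2p^2}$, we obtain (ii).

Next, $|\partial_ap|\le1$, so $|\partial_\theta F|\le1/\sin\zeta$. If $q$ is shifted by a complex number of modulus at most $1-\kappa$, then $|\kappa p|\le\kappa(2-\kappa)<1$. On the unit disc, $\operatorname{asin}$ is holomorphic and bounded by $\pi/2$. Cauchy's estimate therefore gives (iii) with $B=\pi/(2(1-\kappa))$.

### 2.2 Hyperbolic Spaces

Let $\theta=\tanh a\in(-1,1)$, $p=q\cosh a\sinh r-\sinh a\cosh r$ and $s=\operatorname{asinh}p$. Set $F=s+a$, so that (i) holds. Since $p$ lies between $\sinh(-r-a)$ and $\sinh(r-a)$,
$$|s+a|\le r,\qquad \cosh s\ge e^{-r}\cosh a. \tag{1}$$

Property (ii) follows from $\partial_qF=\cosh a\sinh r/\cosh s$ and the identity
$$\cosh^2s=(1-q^2)\cosh^2a+(q\cosh a\cosh r-\sinh a\sinh r)^2 .$$

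For (iii), let $Q=\cosh a\cosh r-q\sinh a\sinh r>0$. Then $\partial_aF=1-Q/\cosh s$ and $Q^2=\cosh^2s+(1-q^2)\sinh^2r$. By (1),
$$|\partial_\theta F|\le\cosh^2a\,\frac{\sinh^2r}{2\cosh^2s}\le\tfrac12e^{2r}\sinh^2r .$$
Moreover, for $|z|<\cosh s=|p\pm i|$,
$$\operatorname{asinh}'(p+z)=\frac1{\cosh s}\Big(1+\frac z{p+i}\Big)^{-1/2}\Big(1+\frac z{p-i}\Big)^{-1/2}.$$
This series is majorized coefficientwise by $(\cosh s-z)^{-1}$. Substituting $z=h\cosh a\sinh r$ and using (1) gives $|F_j|\le(e^r\sinh r)^j$. Thus $B=e^{4\rho}$ works, and Proposition 1 is proved. ∎

**Remark.** Here $\|w\|_2^2=\cosh2a$ and $\|x\|_2^2=\cosh2r$. The condition $\|w\|_2\|x\|_2\le1$ in the original convergence theorem therefore forces $a=r=0$. The condition is unaffected by rescaling the curvature.

## 3. Linear Classifiers in Product Space Forms

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_K$ be a product of space forms of dimensions $d_k\ge2$, and let $D=\sum_kd_k$. Following Tabaghi et al., a linear classifier is the sign of
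$$f(x)=b+\sum_{k=1}^K\alpha_ks_k(x_k), \tag{2}$$
where $b\in\mathbb R$, $\alpha_k>0$, and $s_k$ is a signed distance in $\mathcal M_k$.

### 3.1 VC Dimension

The next bound holds even when the weights are prescribed. Its proof is in Appendix A.

**Theorem 1.** *Suppose that $\mathcal M$ has $K_{\mathbb S}$ spherical factors, and hyperbolic factors of dimensions $h_1\ge h_2\ge\cdots$. For any fixed positive weights, the VC dimension of linear classifiers on $\mathcal M$ is at least*
$$\frac14\max\Big\{\sum_k\Big\lfloor\frac{h_k}2\Big\rfloor\log_2k,\ \ \log_2\big(\lfloor K_{\mathbb S}/2\rfloor!\big)\Big\}.$$

This gives $\Omega(D\log K)$ for $(\mathbb H^d)^K$, and $\Omega(D\log D)$ for any product of copies of $\mathbb S^2$ and $\mathbb H^2$. Both exceed $D+1$ by an unbounded factor. Similar logarithmic gains are known for threshold networks (Sakurai, 1993) and unions of half-spaces (Csikós et al., 2018). We borrow from the former the idea of storing labels in the identity of the unit that responds to a given address.

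**Remark.** Tabaghi et al. also state an upper bound of order $D\log D$. Their argument counts the binary outputs of the factors, whereas (2) adds real distances. We do not rely on that bound, and we do not claim that Theorem 1 is tight.

### 3.2 A Committee Perceptron

Let $\mathcal X\subseteq\mathcal M$ be the product of the balls of radii $\rho_k>0$ about the origins. Let $\lambda_k$ be the corresponding constants from the table, so that $\Lambda=\sum_k\alpha_k\lambda_k$.

A sequence $(x_t,y_t)\in\mathcal X\times\{-1,1\}$ is *$\varepsilon$-separable* if some $f$ of the form (2) satisfies $y_tf(x_t)\ge\varepsilon$ for all $t$. The quantity $\Lambda$ then refers to the weights of this $f$. In round $t$, the learner sees $x_t$, predicts a label, and receives $y_t$. In operation counts, real arithmetic and elementary functions have unit cost, and diagonalizing a symmetric matrix has cost polynomial in its size.

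**Theorem 2.** *Fix $\eta\in(0,1)$ and the types and radii of the $K$ factors. There is a constant $C$, depending only on these data, such that on every $\varepsilon$-separable sequence, in any dimensions, Algorithm 1 makes at most*
$$(1+\eta)\frac{\Lambda^2}{\varepsilon^2}+C$$
*mistakes. Each round takes at most $D(2+\Lambda/\varepsilon)^C$ operations. The algorithm is deterministic and is given neither $\varepsilon$ nor the weights.*

The algorithm changes its state only after a mistake. Cycling through a finite training set therefore produces a consistent predictor after at most this many updates.

The members of the committee are supplied by the following result, which is proved in Appendix B.

**Proposition 2.** *Fix the same data. There are constants $m_0,C_0$ and, for each integer $m\ge1$, an explicit nonempty family $\mathcal E_m$ of at most $(2m)^{C_0}$ deterministic online predictors, called experts. Each expert runs for $2m^2$ rounds, outputs numbers $v_t\in[-1,1]$, and uses at most $D(2m)^{C_0}$ operations per round. For every $\varepsilon$-separable sequence of length $T\le2m^2$ with $m\ge\max\{m_0,(1+\eta)\Lambda/\varepsilon\}$, some expert in $\mathcal E_m$ satisfies*
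$$\sum_{t=1}^T(1-y_tv_t)^2\le m^2 .$$

> **Algorithm 1: A Committee Perceptron**
>
> Use the families of Proposition 2 with $\eta/4$ in place of $\eta$. Whenever the mistake count reaches $m-1$, starting with $m=1$, add the experts of $\mathcal E_m$ to the committee. Give each an empty history and weight $1/(m(m+1)|\mathcal E_m|)$.
>
> For each point $x$:
> 1. Obtain the output $v_e$ of each current expert $e$. Let $W_e$ be its weight.
> 2. Predict a label $y$ that maximizes $W(y)=\sum_eW_e\exp(yv_e-v_e^2/2)$.
> 3. If the prediction is right, leave all weights and histories unchanged.
> 4. Otherwise, let $y$ be the true label. Multiply each $W_e$ by $\exp(yv_e-v_e^2/2)$ and append $(x,y)$ to each history. Remove $\mathcal E_m$ if its histories have reached length $2m^2$.

**Proof of Theorem 2.** Since $\cosh v\le e^{v^2/2}$, we have $W(1)+W(-1)\le2\sum_eW_e$. A mistake replaces the total weight by the smaller of $W(1)$ and $W(-1)$, so updates never increase it. The total weight is therefore always at most $\sum_m1/(m(m+1))=1$.

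Let $m$ be the least integer that is at least $m_0$ and at least $(1+\eta/4)\Lambda/\varepsilon$. Suppose that $\mathcal E_m$ has been updated $T\le2m^2$ times. Its experts have then been run on an $\varepsilon$-separable sequence of length $T$. We have
$$yv-v^2/2=\big(1-(1-yv)^2\big)/2 ,$$
so by Proposition 2 one of them has weight at least $e^{(T-m^2)/2}/(m(m+1)|\mathcal E_m|)$. Consequently,
$$T\le m^2+2\ln\big(m(m+1)(2m)^{C_0}\big).$$
After enlarging $m_0$, the right side is less than $2m^2$, so $\mathcal E_m$ is never removed.

The total number of mistakes is thus $M\le m^2+m+O(\log m)$. Since $(1+\eta/4)^2<1+\eta$, this gives the stated bound. Only the families $\mathcal E_1,\dots,\mathcal E_{M+1}$ are ever created, which gives the operation count. ∎

The leading constant cannot be reduced for any choice of types, radii or weights.

**Theorem 3.** *Fix the weights, and let $N=\lfloor\Lambda^2/\varepsilon^2-\max_k\lambda_k^2\rfloor$. If $1\le N\le\min_kd_k$, then every deterministic online algorithm makes $N$ mistakes on some $\varepsilon$-separable sequence with these weights.*

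**Proof.** Let $e_n$ be the standard basis vectors. For $n\le N$, let $x_n$ have direction $e_n$ and radius $\rho_k$ in factor $k$. In a spherical factor, use the radius $\min\{\rho_k,\pi/2\}$ instead. Present these points in order, and choose each label opposite to the prediction.

Now take $b=0$ and, in each factor, $a=0$ and $u=N^{-1/2}\sum_ny_ne_n$. Each of $t$, $\operatorname{asin}t$ and $\operatorname{asinh}t$ is at least $t/\sqrt{1+t^2}$ for nonnegative $t$ in its domain. Hence
$$y_nf(x_n)\ge\sum_k\frac{\alpha_k\lambda_k}{\sqrt{N+\lambda_k^2}}\ge\frac{\Lambda}{\sqrt{N+\max_k\lambda_k^2}}\ge\varepsilon .$$
So the sequence is $\varepsilon$-separable. ∎

**Remark.** Theorems 2 and 3 identify the best deterministic bound valid in all dimensions as $(1+o(1))\Lambda^2/\varepsilon^2$. They do not assert optimality in a fixed dimension. The exponent in the running time grows with $K$, the radii and $1/\eta$, and we make no claim of practicality. As with the original kernel perceptron, the learned predictor need not itself have the form (2).

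**Related work.** The Euclidean bound is due to Novikoff (1962). Perceptrons in a single hyperbolic space were studied by Weber et al. (2020), Tabaghi et al. (2021) and Chien et al. (2021). The last of these obtains the bound $\sinh^2\rho/\sinh^2\varepsilon$, where $\rho$ bounds the distance of the data from a known point of the hyperplane. For products, the theorem of Tabaghi et al. is the only earlier convergence result that we know of. The Manify library (Chlenski et al., 2025) implements their kernel.

Our proof uses several established techniques. The weight update is exponential weighting for the square loss (Vovk, 1990; Littlestone and Warmuth, 1994). Experts that guess a few exceptional rounds come from Ben-David et al. (2009). The linear terms are learned as in Cesa-Bianchi et al. (1996). The higher terms use matrix exponentiated gradient (Tsuda et al., 2005), with the logarithmic increments of Cesa-Bianchi et al. (2007). Such matrix updates can be kernelized (Warmuth et al., 2012).

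### 3.3 Kernel Perceptrons

The kernel perceptron adds $y_t\mathsf K(x_t,\cdot)$ to its decision function after each mistake. Suppose that a function $h$ in the Hilbert space of $\mathsf K$ satisfies $y_th(x_t)\ge\mu$ for all $t$. Novikoff's theorem then bounds the number of mistakes by $\|h\|^2\sup_x\mathsf K(x,x)/\mu^2$.

For the space $\mathbb E\times\mathbb S\times\mathbb H$ of the original theorem, a change of kernel already removes the norm constraint, although with a larger constant than in Theorem 2. More generally, let $\mathcal M$ have exactly one hyperbolic factor, of radius $\rho$. Scale $f$ and $\varepsilon$ so that this factor has weight $1$, and define
$$G=\sum_{\text{Euclidean}}\alpha_k\rho_k+\frac\pi2\sum_{\text{spherical}}\alpha_k,$$
$$\mathsf K_0(x,x')=\sum_{\text{Euclidean}}\frac{\alpha_k}{\rho_k}\langle x_k,x_k'\rangle+\sum_{\text{spherical}}\alpha_k\operatorname{asin}\langle x_k,x_k'\rangle .$$

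**Theorem 4.** *The perceptron with kernel $\mathsf K(x,x')=x_{\mathbb H}^{\top}x'_{\mathbb H}+\exp\mathsf K_0(x,x')$ makes at most $6e^{6(\rho+G)}/\varepsilon^2$ mistakes on every $\varepsilon$-separable sequence that contains both labels.*

**Proof.** Absorb the Euclidean offsets into $b$, and write $f=b+g+s$, where $s$ is the hyperbolic term. As Tabaghi et al. observed, the arcsine kernel is positive semidefinite, because its Taylor coefficients are nonnegative. Its diagonal equals $\pi/2$. Thus $g(x)=\langle U,\psi(x)\rangle$, where $\psi$ is a feature map for $\mathsf K_0$ and $\|U\|^2,\|\psi(x)\|^2\le G$. In particular, $|g|\le G$. Both labels occur, so (1) gives $|b-a|\le\rho+G$.

Consider
$$h(x)=[w,x_{\mathbb H}]+\sinh(b+g)=2\sinh\frac f2\,\cosh\frac{s-b-g}2 .$$
We have $|(s-b-g)/2+a|\le\rho+G$, and therefore $y_th(x_t)\ge\varepsilon e^{-\rho-G}\cosh a$.

The kernel $\exp\mathsf K_0$ has the feature map $\bigoplus_j\psi^{\otimes j}/\sqrt{j!}$. Expanding $\sinh(b+g)$ in powers of $g$ gives
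$$\|h\|^2\le\cosh2a+e^G\cosh^2b\le3e^{2\rho+3G}\cosh^2a .$$
Finally, $\mathsf K(x,x)\le\cosh2\rho+e^G\le2e^{2\rho+G}$, and Novikoff's theorem applies. ∎

With two hyperbolic factors, no choice of kernel lets this argument give a dimension-free $O(1/\varepsilon^2)$ bound.

**Theorem 5.** *Let $\mathcal M=\mathbb H^d\times\mathbb H^d$, with unit weights and both radii equal to $\rho$, where $\sinh\rho>1$. There is no $\gamma>0$ with the following property: for all $d$ and all $\varepsilon\in(0,1)$, there are maps $\Phi,\Psi$ into the unit ball of a real Hilbert space such that*
$$yf(x)\ge\varepsilon\quad\Longrightarrow\quad y\langle\Phi(f),\Psi(x)\rangle\ge\gamma\varepsilon$$
*for all $f$ of the form (2), all $x\in\mathcal X$ and $y=\pm1$.*

The proof, in Appendix C, combines analytic continuation with symmetrization. Symmetrization was used for kernel lower bounds by Daniely et al. (2014). Ashlagi et al. (2026) give obstructions to linear embeddings for abstract margin problems.

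## Appendix A. Proof of Theorem 1

**Lemma 1.** *Prescribe a bit for each pair $(i,n)\in\{0,1\}^j\times\{1,\dots,j\}$ with $i_n=0$. Then there is a permutation $\pi$ of $\{0,1\}^j$ such that $\pi(i)_n$ equals the prescribed bit at every such pair.*

**Proof.** We use induction on $j$, the case $j=0$ being trivial. On each of the halves $i_j=0$ and $i_j=1$, choose the first $j-1$ output bits bijectively by the induction hypothesis. Each output prefix then has one preimage in each half. Give the preimage with $i_j=0$ its prescribed last bit, and give the other the opposite bit. ∎

**Switches.** Let $\mathcal A$ be a finite set of addresses, and let $*$ be an extra address. A *switch of capacity $m$* is a group of factors together with points $x(i)$, $i\in\mathcal A\cup\{*\}$, in their product. The points depend on a parameter $t>0$. We require that, for every nonempty $J\subseteq\mathcal A$ with $|J|\le m$, there are hyperplanes for which the group's contribution to (2) at $x(i)$ is
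$$c(t)+t\,\big(\mathbf 1[i\in J]+o(1)\big).$$
Here $c(t)$ does not depend on $i$ or $J$. The limit is $t\to\infty$ for hyperbolic switches and $t\to0$ for spherical ones. We use only one kind at a time.

*One factor $\mathbb H^d$ is a switch of capacity $m=\lfloor d/2\rfloor$.* Let $\alpha$ be its weight. Choose distinct angles $\varphi_i\in[0,2\pi)$ and put
$$\xi(\varphi)=m^{-1/2}(\cos\varphi,\sin\varphi,\dots,\cos m\varphi,\sin m\varphi),$$
padded with a zero if $d$ is odd. Let $x(i)$ have direction $\xi(\varphi_i)$ and radius $r=t/(2\alpha)$.

For small $\nu>0$, the function $\nu-\prod_{i\in J}(1-\cos(\varphi-\varphi_i))$ is positive at the addresses in $J$ and negative at all others. It is a trigonometric polynomial of degree at most $m$, and hence an affine function of $\xi(\varphi)$. Since it takes both signs, it is a positive multiple of $\langle u,\xi\rangle-\tanh a$ for some unit $u$ and real $a$. The hyperplane $(a,u)$ gives $s(x(i))=r+O(1)$ for $i\in J$, and $s(x(i))=-r+O(1)$ otherwise. So $c(t)=-t/2$ works.

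*Two spherical factors form a switch of capacity $1$.* Let $\alpha,\alpha'$ be their weights, and work in a great two-sphere of each. Choose distinct $\varphi_i\in(0,\min\{\alpha,\alpha'\})$. Let $p_i$ and $p_i'$ lie on the two equators, at longitudes $\varphi_i/\alpha$ and $\varphi_i/\alpha'$. For $i\in\mathcal A$, obtain $p_i''$ by moving $p_i'$ north through the distance $t/\alpha'$. Put $p_*''=p_*'$ and $x(i)=(p_i,-p_i'')$.

For $J=\{j\}$, use the normal vectors $p_j$ and $p_j'$. The contribution at $x(i)$ is
$$\frac\pi2(\alpha-\alpha')+\alpha'\operatorname{dist}(p_j',p_i'')-\alpha\operatorname{dist}(p_j,p_i)=\frac\pi2(\alpha-\alpha')+t\,\mathbf 1[i=j]+O(t^2).$$

**Shattering.** Take disjoint switches of capacities $m_1\ge m_2\ge\cdots$. For $1\le l\le m_1$, let $n_l=|\{k:m_k\ge l\}|$ and $j_l=\lfloor\log_2n_l\rfloor$. In layer $l$, name the first $2^{j_l}$ switches by the strings in $\{0,1\}^{j_l}$. The addresses are the pairs $(l,i)$ with $i\in\{0,1\}^{j_l}$. Every factor used in no layer receives a fixed point and a fixed hyperplane.

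Create one test point for each triple $(l,i,n)$ with $i_n=0$. Its component is $x(l,i)$ in every switch whose name in layer $l$ has $n$th bit $1$. Its component is $x(*)$ in the other switches in use.

Given $0/1$ labels for the test points, Lemma 1 provides permutations $\pi_l$ such that $\pi_l(i)_n$ is the label of $(l,i,n)$. Put the address $(l,i)$ into the set $J$ of the switch named $\pi_l(i)$. Switch $k$ receives one address from each layer in which it occurs, and hence at most $m_k$ addresses.

The weighted sum of distances at the test point $(l,i,n)$ is then a common constant plus $t(\pi_l(i)_n+o(1))$. There are finitely many labelings, so one choice of $t$ and of the bias realizes all of them.

We have shattered $\sum_lj_l2^{j_l-1}$ points. Since $n_l!\le((n_l+1)/2)^{n_l}\le2^{j_l2^{j_l+1}}$, this number is at least
$$\frac14\sum_l\log_2(n_l!)=\frac14\sum_km_k\log_2k .$$
Applying this to the hyperbolic switches, and separately to the spherical ones, proves the theorem. ∎

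## Appendix B. Proof of Proposition 2

### B.1 Trackers

Fix $m$ and $T\le2m^2$. In each round, a *tracker* outputs a number $\hat g_t$ and then receives feedback $c_t\in[-2,2]$. It tracks a sequence $g_t$ *at cost $\chi$* if, for every feedback sequence,
$$\sum_tc_t(g_t-\hat g_t)\le\chi V,\qquad V=\frac12\Big(m+\frac1m\sum_tc_t^2\Big). \tag{3}$$
Trackers that receive the same feedback can be added, or multiplied by nonnegative constants. Their costs combine in the same way.

**Lemma 2.** *Let $u$ be an unknown vector of norm at most $1$ in a Hilbert space. Before each prediction, the tracker sees $\beta_t\in[-1,1]$ and a vector $z_t$ of norm $1$ or $0$. The positive numbers $\tau$ and $\delta$ below are known to it.*

*(a) If $|g_t|\le\tau$, then predicting zero has cost $2m\tau$.*

*(b) The sequence $\beta_t\langle u,z_t\rangle$ can be tracked at cost $1$.*

*(c) If $\langle u,z_t\rangle^2\le\tau$ for all $t$, then $\beta_t\langle u,z_t\rangle^2$ can be tracked at cost $8\tau^{1/4}$.*

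*(d) If $j\ge2$ and $|\langle u,z_t\rangle|\le\delta\le1/2$ for all $t$, then $\beta_t\langle u,z_t\rangle^j$ can be tracked at cost $16\delta^{j/6}$. The tracker always predicts zero if $m\delta^{j/2}<4$.*

*Given the inner products $\langle z_t,z_{t'}\rangle$, each tracker uses $\operatorname{poly}(m)$ operations per round.*

**Proof.** In a round with $z_t=0$, the tracker predicts zero and makes no update, so we ignore such rounds in (b)–(d).

(a) We have $\sum_t|c_t|\le(T+\sum_tc_t^2)/2\le2mV$.

(b) Let $u_t=m^{-1}\sum_{i<t}c_i\beta_iz_i$, and predict $\beta_t\langle u_t,z_t\rangle$. Expanding the square gives
$$c_t(g_t-\hat g_t)\le\frac m2\big(\|u-u_t\|^2-\|u-u_{t+1}\|^2\big)+\frac{c_t^2}{2m}.$$
Summing over $t$ gives (3) with $\chi=1$.

(c) If $m\tau^{3/4}<4$, use (a). Otherwise, put $\nu=1/(m\tau^{3/4})\le1/4$ and $\gamma_t=\nu\beta_tc_t\in[-\frac12,\frac12]$. Define
$$S_t=\sum_{i<t}\ln(1+\gamma_i)\,z_iz_i^{\top},\qquad\hat g_t=\tau\beta_t\big(z_t^{\top}e^{S_t}z_t-1\big).$$
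We work in the finite-dimensional span of $u,z_1,\dots,z_T$, with the potential $P(S)=\tau\operatorname{tr}(e^S-\mathrm{Id}-S)$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices $X,Y$. It gives $\operatorname{tr}e^{S_{t+1}}\le\operatorname{tr}e^{S_t}+\gamma_tz_t^{\top}e^{S_t}z_t$. Since $\ln(1+\gamma)\ge\gamma-\gamma^2$ for $\gamma\ge-1/2$,
$$P(S_{t+1})-P(S_t)\le\nu c_t\hat g_t+\tau\gamma_t^2 .$$
The same scalar inequality and the hypothesis give
$$u^{\top}S_{T+1}u\ge\sum_t\big(\nu c_tg_t-\tau\gamma_t^2\big).$$

Let $\sigma$ be the larger of $0$ and the top eigenvalue of $S_{T+1}$. The function $e^x-1-x$ is nonnegative, and is at least $x^3/6$ for $x\ge0$. Hence
$$u^{\top}S_{T+1}u-P(S_{T+1})\le\sigma-\tau\sigma^3/6\le\tau^{-1/2}.$$
Combining the last three displays with $P(S_1)=0$ yields
$$\sum_tc_t(g_t-\hat g_t)\le\frac{\tau^{-1/2}}\nu+2\tau\nu\sum_tc_t^2=\tau^{1/4}\Big(m+\frac2m\sum_tc_t^2\Big)\le4\tau^{1/4}V .$$

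(d) Let $i=\lfloor j/2\rfloor$ and $i'=\lceil j/2\rceil$, and put
$$U=\frac{u^{\otimes i}\oplus u^{\otimes i'}}{\sqrt2},\qquad Z_t^\pm=\frac{z_t^{\otimes i}\oplus(\pm z_t^{\otimes i'})}{\sqrt2}.$$
Then $\|U\|\le1$, $\|Z_t^\pm\|=1$, and
$$\langle u,z_t\rangle^j=\langle U,Z_t^+\rangle^2-\langle U,Z_t^-\rangle^2 .$$
Each square is at most $\delta^{2i}\le\delta^{2j/3}$. Apply (c) twice, with $\tau=\delta^{2j/3}$ and coefficients $\pm\beta_t$.

All predictions can be computed in the span of the vectors seen so far, which has dimension at most $2m^2$. Coordinates in this span are obtained from the Gram matrix. In (d), its entries are $(\langle z_t,z_{t'}\rangle^i+\langle z_t,z_{t'}\rangle^{i'})/2$. ∎

### B.2 The Experts

Let $A=1+\sum_k1/\lambda_k$ and $\zeta=\eta/(3A)$. Apply Proposition 1 to each factor, and let $B$ be the largest of the resulting constants. Choose $\delta\in(0,1/(2B))$ so small that
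$$16\sum_{j\ge2}B^j\delta^{j/6}\le\zeta, \tag{4}$$
and put $L=\lfloor4/\delta^2\rfloor$. These constants do not depend on $m$ or on the dimensions.

An expert in $\mathcal E_m$ is specified by a number $\tilde b$ with $|\tilde b|\le A(B+1)+1$ and, for each factor, by:

- numbers $\tilde\alpha\in[0,1/\lambda]$ and $\tilde\theta\in I$;
- a set of at most $L$ *marked* rounds in $\{1,\dots,2m^2\}$;
- numbers $\omega_1,\dots,\omega_L$ with $\sum_i\omega_i^2\le1$.

All these numbers are integer multiples of $m^{-2}$. Thus $|\mathcal E_m|$ is polynomial in $m$.

In each factor, the expert keeps an orthonormal list $e_1,e_2,\dots$, which is initially empty. Let $(r_t,\xi_t)$ be the polar coordinates of $x_t$ in that factor. If round $t$ is marked and $\xi_t$ is outside the span of the list, the expert first extends the list by one Gram–Schmidt step applied to $\xi_t$. With sums taken over the current list, it then computes
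$$\xi_t=\sum_i\langle e_i,\xi_t\rangle e_i+n_tz_t,\qquad q_t=\sum_i\omega_i\langle e_i,\xi_t\rangle,\qquad\beta_{t,j}=F_j(\tilde\theta,r_t,q_t)\,n_t^j .$$
Here $n_t\ge0$, and $z_t$ is a unit vector orthogonal to the list, except that $z_t=0$ when $n_t=0$.

Cauchy–Schwarz gives $q_t^2+n_t^2\le1$. By Proposition 1(ii) and (iii),
$$|\beta_{t,1}|\le\lambda,\qquad|\beta_{t,j}|\le B^j .$$

In each factor, the expert runs the following trackers from Lemma 2:

- tracker (b) on $(\beta_{t,1}/\lambda,z_t)$, with its output multiplied by $\lambda$;
- for each $j\ge2$, tracker (d) on $(\beta_{t,j}/B^j,z_t)$, with its output multiplied by $B^j$;
- in a spherical factor, tracker (b) on $(1,\phi(x_{t,k}))$, with its output multiplied by $\zeta$.

Let $\hat s_{t,k}$ be $F(\tilde\theta,r_t,q_t)$ plus these outputs. Put
$$\hat f_t=\tilde b+\sum_k\tilde\alpha_k\hat s_{t,k},\qquad\varepsilon_m=\frac{1+\eta}m .$$
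The output $v_t$ of the expert is $\hat f_t/\varepsilon_m$, clipped to $[-1,1]$. After seeing $y_t$, the expert sends the feedback $c_t=y_t\ell_t$ to all its trackers, where $\ell_t=1-y_tv_t\in[0,2]$.

Only the degrees $j=O(\log 2m)$ give nonzero outputs. The corresponding coefficients $F_j$ are obtained by multiplying the binomial series for the derivative of $\operatorname{asin}$ or $\operatorname{asinh}$. Each inner product or kernel value takes $O(D)$ operations. This proves the operation count.

### B.3 A Good Expert

Fix an $\varepsilon$-separable sequence. After dividing $f$ and $\varepsilon$ by $\Lambda$, we may assume $\Lambda=1$. Then $\alpha_k\le1/\lambda_k$, $\sum_k\alpha_k\le A$ and $\varepsilon\ge\varepsilon_m$.

Apply Proposition 1(i) in each factor, and absorb the constants into $b$. The rest of $f$ has modulus at most $A(B+1)$. If $|b|>A(B+1)+1$, then all labels agree, and reducing $|b|$ to this value leaves a margin of at least $1$. For $m\ge2$, we may therefore assume that $|b|\le A(B+1)+1$ and $y_tf(x_t)\ge\varepsilon_m$.

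Round $b$, $\alpha_k$ and $\theta_k$ toward zero to multiples of $m^{-2}$, obtaining $\tilde b$, $\tilde\alpha_k$ and $\tilde\theta_k$.

Consider one factor, whose hyperplane has direction $u$. We choose its marked rounds successively. Let $\xi_t^\perp$ be the component of $\xi_t$ orthogonal to the list at the start of round $t$. Mark the round exactly when
$$|\langle u,\xi_t^\perp\rangle|>\tfrac\delta2\|\xi_t^\perp\| .$$
Each marked round adds a vector $e_i$ with $|\langle u,e_i\rangle|>\delta/2$. By Bessel's inequality, at most $L$ rounds are marked.

For each vector of the final list, let $\omega_i$ be $\langle u,e_i\rangle$ rounded toward zero. Set the unused $\omega_i$ to zero, and define
$$\tilde u=u+\sum_i(\omega_i-\langle u,e_i\rangle)e_i .$$
Then $\|\tilde u\|\le1$, $\langle\tilde u,e_i\rangle=\omega_i$, and $\|\tilde u-u\|\le\sqrt L/m^2$. The last quantity is at most $\delta/2$ when $m_0$ is large.

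In marked rounds $z_t=0$, and in the other rounds $|\langle u,z_t\rangle|\le\delta/2$. In every round, therefore,
$$\langle\tilde u,\xi_t\rangle=q_t+n_t\langle\tilde u,z_t\rangle,\qquad|\langle\tilde u,z_t\rangle|\le\delta<1/B .$$
Proposition 1(iii) now gives
$$F(\tilde\theta,r_t,\langle\tilde u,\xi_t\rangle)=F(\tilde\theta,r_t,q_t)+\sum_{j\ge1}\beta_{t,j}\langle\tilde u,z_t\rangle^j .$$
The series converges absolutely, so the inequalities (3) may be summed over $j$. By Lemma 2 and (4), $\hat s_{t,k}$ tracks
$$\tilde s_{t,k}=F(\tilde\theta,r_t,\langle\tilde u,\xi_t\rangle)+\Delta(x_{t,k})$$
at cost $\lambda_k+2\zeta$.

The bounds in Proposition 1(iii) also control the rounding error:
$$\Big|f(x_t)-\tilde b-\sum_k\tilde\alpha_k\tilde s_{t,k}\Big|\le\frac{C_1}{m^2},\qquad C_1=1+K(B+1)+AB(1+\sqrt L).$$
By Lemma 2(a), this error adds $2C_1/m$ to the cost, which is at most $\eta/3$ when $m_0$ is large. Altogether, $\hat f_t$ tracks $f(x_t)$ at cost
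$$\sum_k\alpha_k(\lambda_k+2\zeta)+\frac\eta3\le1+\eta=m\varepsilon_m . \tag{5}$$

If $\ell_t>0$, the definition of clipping gives $y_t\hat f_t\le\varepsilon_my_tv_t$. Hence, in every round,
$$c_t\big(f(x_t)-\hat f_t\big)=\ell_t\big(y_tf(x_t)-y_t\hat f_t\big)\ge\varepsilon_m\ell_t^2 .$$
Since $c_t^2=\ell_t^2$, (3) and (5) give $\sum_t\ell_t^2\le\frac12\big(m^2+\sum_t\ell_t^2\big)$. Thus $\sum_t\ell_t^2\le m^2$. ∎

## Appendix C. Proof of Theorem 5

Suppose that such a $\gamma$ exists. We may assume $\gamma\le1$. Put $\lambda=\sinh\rho>1$, and choose $\sigma>0$ with $\cosh\sigma<\lambda$.

Restrict attention to hyperplanes through the origins, the bias $-\sigma$, and points of radius $\rho$ in both factors. Take all directions from the cube $\{\pm d^{-1/2}\}^d$. Then
$$f(x)=\operatorname{asinh}(\lambda\langle u,\xi\rangle)+\operatorname{asinh}(\lambda\langle u',\xi'\rangle)-\sigma .$$

**Symmetrization.** Let $u,u'$ be independent and uniform on the cube. For $q,q'\in[-1,1]$, obtain $\xi$ and $\xi'$ by flipping the coordinates of $u$ and $u'$ independently, with probabilities $(1-q)/2$ and $(1-q')/2$. Expanding $\Phi$ and $\Psi$ in Walsh characters gives
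$$P(q,q'):=\mathbf E\langle\Phi(f),\Psi(x)\rangle=\sum_{S,S'\subseteq\{1,\dots,d\}}q^{|S|}q'^{|S'|}\big\langle\hat\Phi(S,S'),\hat\Psi(S,S')\big\rangle .$$
By Cauchy–Schwarz and Parseval's identity, $|P|\le1$ for all complex $q,q'$ of modulus at most $1$.

Let $\Omega=\{(t,t')\in\mathbb C^2:|\operatorname{Re}t|<\sigma,\ |\operatorname{Re}t'|<\sigma\}$. Since $|\sinh t|\le\cosh\operatorname{Re}t$, the function
$$H_\varepsilon(t,t')=P\Big(\frac{\sinh t}\lambda,\frac{\sinh t'}\lambda\Big)$$
is holomorphic and bounded by $1$ on $\Omega$. It satisfies
$$H_\varepsilon(t,t')=H_\varepsilon(i\pi-t,\,-i\pi-t'). \tag{6}$$

The variables $\langle u,\xi\rangle$ and $\langle u',\xi'\rangle$ have means $q,q'$ and variances at most $1/d$. For real $(t,t')\in\Omega$, Chebyshev's inequality shows that $f(x)$ is within $\varepsilon$ of $t+t'-\sigma$, except with probability at most $8\lambda^2/(d\varepsilon^2)$. Choose $d$ so that this probability is at most $\gamma\varepsilon/4$. At real points of $\Omega$, we obtain
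$$\pm(t+t'-\sigma)\ge2\varepsilon\quad\Longrightarrow\quad\pm H_\varepsilon(t,t')\ge\gamma\varepsilon/2 .$$
For small $\varepsilon$, the mean value theorem then gives $\partial_1H_\varepsilon\ge\gamma/4$ at some point within $2\varepsilon$ of $(\sigma/2,\sigma/2)$.

**Analytic continuation.** By Montel's theorem, $H_\varepsilon$ converges locally uniformly, along some sequence $\varepsilon\to0$, to a holomorphic function $H$. The limit satisfies (6), and $\partial_1H(\sigma/2,\sigma/2)\ge\gamma/4$. At real points, $H\ge0$ when $t+t'>\sigma$, and $H\le0$ when $t+t'<\sigma$.

It follows that $H(t,\sigma-t)=0$ for $t\in(0,\sigma)$, and hence throughout the strip $0<\operatorname{Re}t<\sigma$. On this strip, $h(t)=(\partial_1H)(t,\sigma-t)$ is holomorphic, and $h(\sigma/2)\ne0$.

For real $t\in(-\sigma,0)$, identity (6) gives
$$H(t,-\sigma-t)=0,\qquad(\partial_1H)(t,-\sigma-t)=-h(i\pi-t).$$
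But $H\le0$ at all real points near $(t,-\sigma-t)$. This point is therefore a local maximum of $H$ on the real plane, and the derivative vanishes there. So $h$ vanishes on a segment, and hence on the whole strip. This contradicts $h(\sigma/2)\ne0$. ∎
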